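# Memory Thresholds for Quasi-Newton Langevin Monte Carlo on Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian Approximated MCMC (HAMCMC) preconditions stochastic gradient Langevin dynamics (SGLD) with an L-BFGS matrix of memory size $M$. Its aim is to match Riemannian samplers at a cost linear in the dimension $D$. In this study, we determine how much memory this aim requires for Gaussian targets with condition number $\kappa$, additive gradient noise and decreasing step sizes. We measure the long-run error of the estimated posterior mean by an effective condition number, which is $\kappa$ for SGLD and $1$ for the Riemannian sampler. For every such target and every tuning, it is at least $\min\{\kappa/2,\,D/(6M)\}$. Under the standard tuning (no damping, initial scale equal to the inverse of the largest curvature), $M\ge 70D$ brings it below $3/2$.

We then locate the transition exactly, under the standard tuning, for a target with one weak direction. For $D\ge4$, the speed-up over SGLD stays bounded as $\kappa\to\infty$ if and only if $(1-\frac1{D-1})^M>\frac12$. It is below $1.05$ for $D=100$ and $M=3$, although one well-chosen secant pair would precondition this target perfectly. As $D\to\infty$, the effective condition number converges to an explicit function of order $\kappa$, $\sqrt\kappa$ or $1$, according to whether the limit of $M/D$ is below, at or above $\ln 2$.

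## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) (Welling & Teh, 2011) samples from a posterior distribution while reading only part of the data at each iteration. Its step size is limited by the largest curvature of the target, while its error is governed by the smallest one. Stochastic gradient Riemannian Langevin dynamics (SGRLD) (Patterson & Teh, 2013) removes this mismatch by using a full $D\times D$ metric. Diagonal preconditioners (Li et al., 2016) are cheaper, but they do not capture correlations.

Building on Zhang & Sutton (2011), Şimşekli et al. (2016) proposed HAMCMC as a way to get both advantages. It interleaves $M$ chains and preconditions each one by an L-BFGS matrix formed from the latest moves of the others. The authors suggested $2\le M\le5$ and reported convergence close to that of SGRLD. Other L-BFGS samplers followed (Şimşekli et al., 2018; Wang et al., 2020). However, the error bound given for HAMCMC has the same form as that of SGLD. Any benefit of the preconditioner lies in a constant that the bound leaves unspecified.

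To our knowledge, this constant has not been determined since. Rensmeyer & Niggemann (2024) studied the bias of locally adaptive samplers, and Hird et al. (2026) bounded the cost of learning a full preconditioning matrix. The closest work comes from optimization. Gower & Richtárik (2017) drew BFGS directions by using a factor of the current inverse Hessian estimate, which is what the Langevin noise does in HAMCMC. Lin et al. (2022) showed that, with unlimited memory, the expected error of such updates contracts by $1-1/D$ per step. Gower et al. (2016) introduced a limited-memory block version, with eigenvalue bounds that get worse as the memory grows. General lower bounds on queries (Chewi et al., 2024) or memory (Menart et al., 2026) do not settle the question either, since HAMCMC can be slow on targets that are easy for other algorithms.

In this study, we analyze the constant for Gaussian targets with additive gradient noise and decreasing step sizes. We obtain three results.

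1. We prove a lower bound for arbitrary spectra and tunings. It shows that HAMCMC needs $M=\Omega(D)$, hence quadratic storage, to come within a constant factor of SGRLD on ill-conditioned targets (Theorem 1).
2. We show that $M=\mathcal O(D)$ suffices under the standard tuning, with no dependence on the condition number (Theorem 2).
3. For a target with one weak direction and the standard tuning, we find the exact threshold in every dimension $D\ge4$. It is asymptotic to $(\ln2)D$. The same example attains our lower bound as $D\to\infty$, for every condition number and every limiting ratio $M/D$ (Theorem 3).

The main difficulty is feedback. A direction that is present in the memory receives more noise, so it is more likely to be stored again. Even a short memory could therefore amplify a weak direction over many iterations. We show that the stored directions have an exact reflection symmetry, which bounds this amplification through one quadratic inequality.

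We note that our results concern the long-run error. They do not cover burn-in, constant step sizes or subsampled Hessians, so they do not contradict the experiments of Şimşekli et al. (2016).

## 2 Preliminaries

Let the posterior be $\pi=\mathcal N(0,A^{-1})$ on $\mathbb R^D$, with $D\ge2$. Centering it loses no generality. The eigenvalues of $A$ are $a_1\ge\dots\ge a_D>0$, and $\kappa\triangleq a_1/a_D$. We make two assumptions throughout.

- The gradient on the $t$-th subsample is $\nabla\tilde U_{\Omega_t}(\theta)=A\theta+\xi_t$, where the $\xi_t$ are i.i.d., bounded and centered. This covers exact gradients, and subsampling in Gaussian location models.
- The step sizes $\epsilon_t$ are positive and non-increasing, with $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^2<\infty$. This covers the schedule $\epsilon_t\propto t^{-0.51}$ used by Şimşekli et al. (2016).

We write $\mathbb E_t$ for the expectation given everything before iteration $t$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm.

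### 2.1 Hessian Approximated MCMC

The inputs of HAMCMC are a memory size $M\ge2$, a scale $\gamma>0$ and a damping parameter $\lambda\ge0$. Set $m\triangleq M-1$. Starting from fixed samples with nonzero displacements, the method iterates
$$
\theta_t=\theta_{t-M}-\epsilon_tH_t\nabla\tilde U_{\Omega_t}(\theta_{t-M})+\eta_t,\qquad \eta_t\sim\mathcal N(0,2\epsilon_tH_t).\tag{1}
$$
It stores $s_t=\theta_t-\theta_{t-M}$ and the damped gradient difference on $\Omega_t$, which here equals $y_t=A_\lambda s_t$ with $A_\lambda\triangleq A+\lambda I$. The matrix $H_t$ is obtained from $\gamma I$ by applying
$$
H\mapsto\Bigl(I-\frac{s_\tau y_\tau^\top}{y_\tau^\top s_\tau}\Bigr)H\Bigl(I-\frac{y_\tau s_\tau^\top}{y_\tau^\top s_\tau}\Bigr)+\frac{s_\tau s_\tau^\top}{y_\tau^\top s_\tau}
$$
for $\tau=t-m,\dots,t-1$. The posterior mean is estimated by $\hat\theta\triangleq W_T^{-1}\sum_{t\le T}\epsilon_t\theta_t$, where $W_T\triangleq\sum_{t\le T}\epsilon_t$.

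We call $\lambda=0$, $\gamma=1/a_1$ the *standard tuning*. It is the usual initialization in the analysis of quasi-Newton methods (Lin et al., 2022).

### 2.2 The L-BFGS memory

We use the known projection form of BFGS (Gower & Richtárik, 2017). Define
$$
u_t\triangleq\frac{A_\lambda^{1/2}s_t}{|A_\lambda^{1/2}s_t|},\qquad P_t\triangleq I-u_tu_t^\top,\qquad K_t\triangleq A_\lambda^{1/2}H_tA_\lambda^{1/2},\qquad G\triangleq\gamma A_\lambda .
$$
One update maps $K$ to $P_\tau KP_\tau+u_\tau u_\tau^\top$. Therefore
$$
K_t=I+Q_t(G-I)Q_t^\top,\qquad Q_t\triangleq P_{t-1}\cdots P_{t-m}.\tag{2}
$$
Let $g_1\ge\dots\ge g_D$ be the eigenvalues of $G$, and set $b\triangleq\max(1,g_1)$ and $d\triangleq\operatorname{tr}G/b$. Under the standard tuning, $b=1$ and $d=\operatorname{tr}A/a_1$. An update keeps the spectrum in $[\min(1,g_D),b]$ and changes the trace by $1-u_\tau^\top Ku_\tau$. Hence
$$
\min(1,g_D)I\preceq K_t\preceq bI,\qquad bd-m(b-1)\le\operatorname{tr}K_t\le bd+m.\tag{3}
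$$

As $\epsilon_t\to0$, the noise dominates the displacement $s_t$. This leads to the *memory chain* $\omega_t=(u_{t-m},\dots,u_{t-1})$, in which the next direction is
$$
u_t=x_t/|x_t|,\qquad x_t\sim\mathcal N(0,K_t).\tag{4}
$$
By Eq. 3, the density of $u_t$ on the sphere is bounded below. The chain thus satisfies Doeblin's condition in $m$ steps. It has a unique stationary law, to which it converges uniformly at a geometric rate. Let $\bar H$ and $\bar K$ be the stationary means of $H_t$ and $K_t$. Both are diagonal in an eigenbasis of $A$, because changing the sign of a coordinate preserves the chain.

**Proposition 1.** *The samples of HAMCMC (Eq. 1) satisfy*
$$
\lim_{T\to\infty}W_T\,\mathbb E[\hat\theta\hat\theta^\top]=2A^{-1}\bar H^{-1}A^{-1}.
$$
*The same holds for SGLD with a constant preconditioner $H$ in place of $\bar H$.*

The proof is given in the Supplement. It follows that the largest ratio of mean squared error (MSE) to posterior variance, over linear test functions, is asymptotic to $2/(W_T\lambda_{\min}(\bar HA))$.

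Rescaling a preconditioner only rescales the step sizes. We therefore measure the step sizes in units of $1/\rho$, where
$$
\rho\triangleq\sup_{\omega}\lambda_{\max}(H(\omega)A)=\frac{b\,a_1}{a_1+\lambda}.
$$
Here, Eq. 3 gives the upper bound. It is attained when all stored directions equal the first eigenvector (if $b=1$) or the last one (if $b=g_1$). We define the *effective condition number* as
$$
\kappa_{\rm eff}\triangleq\rho/\lambda_{\min}(\bar HA).
$$
It equals $\kappa$ for SGLD. It equals $1$ for SGRLD, which uses $H=A^{-1}$.

## 3 Limits of Stochastic Quasi-Newton LMC

In this section, we first give the bound that follows from counting the stored pairs. We then derive the symmetry that takes us beyond it, and state our general results.

### 3.1 A Naïve Bound

**Proposition 2.** *For all $A$, $M$, $\gamma$ and $\lambda$, we have $\kappa_{\rm eff}\ge D/(d+m)$.*

*Proof.* By Eq. 3,
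$$
D\lambda_{\min}(\bar HA)\le\operatorname{tr}(\bar HA)\le\frac{a_1}{a_1+\lambda}\operatorname{tr}\bar K\le\rho(d+m).\qquad\square
$$

This bound does not grow with $\kappa$, and it says nothing when $d$ is close to $D$. For example, if $a_1=\dots=a_{D-1}$, a single update along the last eigenvector gives $H=A^{-1}$ under the standard tuning. The memory can hold a perfect preconditioner in this case. We need to know whether the sampler finds it and keeps it.

### 3.2 A Reflection Identity

Fix a unit vector $e$. For $0\le i\le m$, let $q_i(t)\triangleq P_{t-1}\cdots P_{t-i}\,e$, and write $q\triangleq q_m$. Then $q_0=e$, $q(t)=Q_te$ and $q_{i+1}(t+1)=P_tq_i(t)$. We omit $t$ when it is clear.

**Lemma 1.** *Start the memory chain at time $0$ from any law. For $t\ge m$ and $0\le j\le i\le m$,*
$$
\mathbb E[q_i(t)^\top q_j(t)]=\mathbb E|q_i(t)|^2 .
$$

*Proof.* By telescoping, it suffices to show $\mathbb E[q_i^\top(q_j-q_{j+1})]=0$ for $j<i$. Let $\tau=t-j-1$, and condition on all directions up to and including $u_\tau$. The reflection $J=I-2u_\tau u_\tau^\top$ satisfies $JP_\tau=P_\tau$.

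For $\tau<s<t$, the product $Q_s$ contains the factor $P_\tau$. If we reflect $u_{\tau+1},\dots,u_{s-1}$ by $J$, then $Q_s$ becomes
$$
(JP_{s-1}\cdots P_{\tau+1}J)\,P_\tau\cdots P_{s-m}=JQ_s .
$$
By Eq. 2, $K_s$ becomes $JK_sJ$, so the conditional law of $u_s$ is reflected as well. By induction, $(u_{\tau+1},\dots,u_{t-1})$ and $(Ju_{\tau+1},\dots,Ju_{t-1})$ have the same conditional law.

Let $B=P_{t-1}\cdots P_{\tau+1}$ and $v=P_\tau\cdots P_{t-i}e$, so that $v\perp u_\tau$. Then
$$
q_i^\top(q_j-q_{j+1})=(u_\tau^\top e)\,v^\top B^\top Bu_\tau .
$$
The reflection replaces $B$ by $JBJ$. Since $Jv=v$ and $Ju_\tau=-u_\tau$, this changes the sign of the expression. Its mean is therefore zero. $\square$

Note that the lemma holds for every $G$, although $J$ need not commute with $G$.

### 3.3 Convergence Analysis

For $\beta\in[0,1]$, let $\Phi_\beta(\kappa)$ be the largest root $\phi$ of
$$
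\phi(\phi-1)=(\kappa-1)\bigl[(1-2\beta)\phi+\beta^2\bigr].\tag{5}
$$
This function has three regimes:

- If $\beta<\frac12$, then $\Phi_\beta(\kappa)\ge(1-2\beta)\kappa$, and the ratio of the two sides tends to $1$ as $\kappa\to\infty$.
- If $\beta=\frac12$, then $\Phi_\beta(\kappa)=(1+\sqrt\kappa)/2$.
- If $\beta>\frac12$, then $\Phi_\beta(\kappa)\to\beta^2/(2\beta-1)$ as $\kappa\to\infty$.

**Theorem 1.** *Let $A$, $M$, $\gamma$ and $\lambda$ be arbitrary. Define $d_*\triangleq d-2-m(1-1/b)$ and, when $d_*\ge1$, define $\beta\triangleq1-(1-1/d_*)^m$.*

*(a) If $d_*\ge1$, then $\kappa_{\rm eff}\ge\Phi_\beta(\kappa)$.*

*(b) If $d_*\ge1$ and $\beta<\frac12$, then $\bar H\preceq\gamma I/(1-2\beta)$.*

*(c) In all cases, $\kappa_{\rm eff}\ge\min\{\kappa/2,\ D/(6M)\}$.*

Part (b) does not involve the normalization by $\rho$. For every linear test function, it says that the asymptotic MSE of HAMCMC is at least $1-2\beta$ times that of SGLD run with $\gamma I$ and the same step sizes. Under the standard tuning and for large $d$, the condition $\beta<\frac12$ holds up to $M\approx(\ln2)\operatorname{tr}A/a_1$.

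Part (c) shows that reaching $\kappa_{\rm eff}\le C$ on a target with $\kappa>2C$ requires $M\ge D/(6C)$. This order is optimal.

**Theorem 2.** *For all $A$, $M$, $\gamma$ and $\lambda$,*
$$
\bar H\succeq\bigl(1-340\exp(-M/(10D))\bigr)A_\lambda^{-1}.
$$
*In particular, $\kappa_{\rm eff}<3/2$ if $\lambda=0$, $\gamma\le1/a_1$ and $M\ge70D$.*

The rate of Lin et al. (2022) guarantees constant accuracy after $\mathcal O(D\log(D\kappa))$ updates from $I/a_1$. In Theorem 2, each $H_t$ is rebuilt from $\gamma I$ with only $\mathcal O(D)$ updates. This is possible because the stored directions carry information about the pairs that have been discarded.

When $\gamma$ is so small that $d=\mathcal O(M)$, Theorem 1 relies on the naïve bound. For $M=2$, we can show that such tunings do not improve the dependence on $\kappa$ either.

**Proposition 3.** *If $M=2$ and $r\triangleq\operatorname{tr}A/a_1>7$, then $\kappa_{\rm eff}\ge\frac{r-7}{r-5}\,\kappa$ for all $\gamma$ and $\lambda$.*

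The proofs of these three results are given in the Supplement.

## 4 A Linear Gaussian Model

We now consider a model in which one coordinate is informed only by the prior:
$$
\theta\sim\mathcal N(0,I),\qquad x^{(n)}\mid\theta\sim\mathcal N(\theta_{1:D-1},\sigma_x^2I),\quad n=1,\dots,N.
$$
Here $A=\operatorname{diag}(\kappa,\dots,\kappa,1)$ with $\kappa=1+N/\sigma_x^2$, and subsampling produces additive noise. HAMCMC commutes with rotations, so the results also hold for the correlated targets obtained by rotating $A$.

Let $R(\kappa)\triangleq\bar H_{DD}/\gamma$. By Proposition 1, this is the factor by which HAMCMC reduces the asymptotic MSE of the last coordinate, relative to SGLD with $\gamma I$.

**Theorem 3.** *Consider this model under the standard tuning, with $D\ge4$ and $p\triangleq1-\frac1{D-1}$.*

*(a) If $p^M>\frac12$, then*
$$
\sup_{\kappa\ge1}R(\kappa)=\lim_{\kappa\to\infty}R(\kappa)=1+\frac{2(1-p^{M-1})}{2p^M-1}.
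$$

*(b) If $p^M<\frac12$, then $R(\kappa)\ge c\kappa^\alpha$ for all $\kappa$, where $c,\alpha>0$ depend only on $D$ and $M$.*

*(c) If $\kappa$ is fixed, $D\to\infty$ and $M/D\to x\in[0,\infty)$, then $\kappa_{\rm eff}\to\Phi_\beta(\kappa)$ with $\beta=1-\exp(-x)$.*

The proof is given in the Supplement. The case $p^M=\frac12$ cannot occur, since $2^{1/M}$ is irrational. In this model $d_*=D-3+1/\kappa$, so part (c) shows that Theorem 1(a) is asymptotically attained. The three regimes of $\Phi_\beta$ correspond to $x<\ln2$, $x=\ln2$ and $x>\ln2$.

Table 1 evaluates part (a) at memory sizes suggested for HAMCMC.

| $D$ | $M=2$ | $M=3$ | $M=5$ | Smallest $M$ with unbounded speed-up |
|---|---|---|---|---|
| 10 | 1.383 | 2.037 | 7.840 | 6 |
| 100 | 1.021 | 1.043 | 1.088 | 69 |
| 1000 | 1.002 | 1.004 | 1.008 | 693 |

*Table 1. The supremum over $\kappa$ of the speed-up $R(\kappa)$.*

A larger $\gamma$ does not remove the obstruction. If $\gamma\ge1/(a_1+\lambda)$, then $d_*\ge D-3-m$ in this model. Theorem 1 then gives $\kappa_{\rm eff}=\Omega(\kappa)$, uniformly over these tunings, whenever $M\le0.4D$ and $D$ is large.

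## 5 Conclusion

We analyzed the long-run error of HAMCMC on Gaussian targets with additive gradient noise and decreasing step sizes. A memory size proportional to the dimension is necessary to match SGRLD on ill-conditioned targets, and it is sufficient under the standard tuning. With one weak direction and the standard tuning, the transition occurs at $M/D=\ln2$, and below it the gain over SGLD is bounded by an explicit constant.

Two questions remain open. We have not located the exact threshold for other values of $\gamma$. Also, for $M\ge3$ and very small $\gamma$, we have proved only the bound $D/(d+m)$, and not one that grows with $\kappa$.

# Supplement

## A Proof of Proposition 1

We use the Poisson equation method of stochastic approximation (Benveniste et al., 1990). The constants in this section do not depend on $t$ or $T$.

Let $V_t=\theta_t^\top A\theta_t$. Since $H_t$ is bounded above and below, expanding Eq. 1 gives
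$$
\mathbb E_tV_t^2\le(1-c\epsilon_t+C\epsilon_t^2)V_{t-M}^2+C\epsilon_t .
$$
Hence $\sup_t\mathbb E|\theta_t|^4<\infty$ and $\|s_t\|_2\le C\sqrt{\epsilon_t}$.

Let $\omega_t$ now denote the memory of the actual sampler, and let $\mathcal P$ be the kernel of Eq. 4. Given the past and $\xi_t$, the vector $s_t/\sqrt{2\epsilon_t}$ is Gaussian with covariance $H_t$. Its mean has norm at most $C\sqrt{\epsilon_t}(1+|\theta_{t-M}|)$. Coupling $M$ successive steps shows that the law of $\omega_{t+M}$ under $\mathbb E_t$ is within $C\sqrt{\epsilon_t}\,\Theta_t$ of $\mathcal P^M(\omega_t,\cdot)$ in total variation, where $\Theta_t=1+\sum_{j=1}^M|\theta_{t-j}|$.

By uniform ergodicity, $\Psi=\sum_{n\ge0}\mathcal P^{nM}(H-\bar H)$ is bounded and solves $\Psi-\mathcal P^M\Psi=H-\bar H$. Writing $\Psi_t=\Psi(\omega_t)$, we obtain
$$
H_t-\bar H=(\Psi_t-\Psi_{t+M})+(\Psi_{t+M}-\mathbb E_t\Psi_{t+M})+E_t,\qquad\|E_t\|\le C\sqrt{\epsilon_t}\,\Theta_t .
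$$
Multiply on the right by $\epsilon_tA\theta_{t-M}$ and sum over $t\le T$. We bound the three sums in $L^2$.

- After summation by parts, the first sum consists of bounded boundary terms and the terms $\Psi_{t+M}A(\epsilon_{t+M}\theta_t-\epsilon_t\theta_{t-M})$. Each of these has norm at most $C(\epsilon_t-\epsilon_{t+M}+\epsilon_t^{3/2})$.
- The second sum is a martingale along each residue class modulo $M$. Its norm is at most $C(\sum_t\epsilon_t^2)^{1/2}$.
- The third sum has norm at most $C\sum_{t\le T}\epsilon_t^{3/2}$.

For every $t_0$, Cauchy–Schwarz gives $\sum_{t_0<t\le T}\epsilon_t^{3/2}\le(W_T\sum_{t>t_0}\epsilon_t^2)^{1/2}$. The total is therefore $o(\sqrt{W_T})$. The same argument without the factor $A\theta_{t-M}$ gives $\sum_{t\le T}\epsilon_t\mathbb EH_t=W_T\bar H+o(W_T)$.

Finally, we sum Eq. 1 over $t\le T$. The quantities $\sum_ts_t$, $\sum_t\epsilon_tH_t\xi_t$ and $\sum_t\epsilon_t\theta_{t-M}-W_T\hat\theta$ are bounded in $L^2$. Thus
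$$
\Bigl\|W_T\bar HA\hat\theta-\sum_{t\le T}\eta_t\Bigr\|_2=o(\sqrt{W_T}).
$$
The martingale $\sum_t\eta_t$ has covariance $2\sum_t\epsilon_t\mathbb EH_t=2W_T\bar H+o(W_T)$, which proves the claim. For a constant preconditioner, only the moment bound and this last step are needed. $\square$

## B Proofs of Theorem 1 and Proposition 3

**Lemma 2.** *Let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq hI$ and $\operatorname{tr}\Sigma>2h$. For $a\ge0$, let $\psi=1/(a+|x|^2)$. Then*
$$
\mathbb E[xx^\top\psi]\preceq\Sigma\,\mathbb E\psi,\qquad\mathbb E[|x|^2\psi]\ge(\operatorname{tr}\Sigma-2h)\mathbb E\psi,\qquad\mathbb E\psi\le\frac1{a+\operatorname{tr}\Sigma-2h}.
$$

*Proof.* For $a>0$, Gaussian integration by parts gives
$$
\mathbb E[xx^\top\psi]=\Sigma\,\mathbb E\psi-2\Sigma\,\mathbb E[xx^\top\psi^2].
$$
All these matrices are diagonal in an eigenbasis of $\Sigma$, so the first claim follows. Taking traces and using $x^\top\Sigma x\,\psi\le h$ gives the second. The third follows from $1=a\,\mathbb E\psi+\mathbb E[|x|^2\psi]$. The case $a=0$ follows by monotone convergence. $\square$

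**Proof of Theorem 1.** Assume $d_*\ge1$ and let the chain be stationary. Let $e$ be a unit eigenvector of $G$ with eigenvalue $g$, and set $\mu=g/b$ and $\nu=1-\mu$. Since $G\preceq b(I-\nu ee^\top)$ and $Q_tQ_t^\top\preceq I$, Eq. 2 gives $K_t\preceq b(I-\nu qq^\top)$. By Eq. 3, $\operatorname{tr}K_t-2b\ge bd_*$. Lemma 2 then yields
$$
\mathbb E_t[u_tu_t^\top]\preceq(I-\nu qq^\top)/d_* .
$$

Let $F_i=\mathbb E|q_i|^2$ and $F=F_m$. By Lemma 1 and Jensen's inequality, $\mathbb E(q^\top q_i)^2\ge F^2$ for all $i$. Stationarity now gives
$$
F_{i+1}=F_i-\mathbb E(u_t^\top q_i)^2\ge\Bigl(1-\frac1{d_*}\Bigr)F_i+\frac{\nu F^2}{d_*}.
$$
Iterating from $F_0=1$, we get $F\ge1-\beta+\beta\nu F^2$.

Set $w=1-\nu F^2\in(0,1]$. The last inequality reads $F\ge1-\beta w\ge0$. Hence $1-w\ge\nu(1-\beta w)^2$, that is,
$$
w\le2\beta w-\beta^2w^2+\mu(1-\beta w)^2.\tag{6}
$$
Moreover, $e^\top\bar Ke\le b\bigl(1-\nu\,\mathbb E(q^\top e)^2\bigr)\le bw$.

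*(a)* Take $g=g_D$, and let $\varsigma=\frac{a_D(a_1+\lambda)}{a_1(a_D+\lambda)}\le1$. Since $\lambda_{\min}(\bar HA)\le\frac{a_D}{a_D+\lambda}\,bw$, we have $1/\kappa_{\rm eff}\le w'\triangleq\varsigma w$. Also $\varsigma\mu\le\varsigma g_D/g_1=1/\kappa$. Multiplying Eq. 6 by $\varsigma$ and using $w'\le w$ gives
$$
w'\le2\beta w'-\beta^2w'^2+(1-\beta w')^2/\kappa .
$$
For $\phi=1/w'$, this says that the left side of Eq. 5 is at least the right side. The smaller root of Eq. 5 is non-positive, so $\kappa_{\rm eff}\ge\phi\ge\Phi_\beta(\kappa)$.

*(b)* Eq. 6 gives $w\le\mu/(1-2\beta)$, so $e^\top\bar Ke\le g/(1-2\beta)$ for every eigenvector. Since $\bar K$ is diagonal, $\bar K\preceq G/(1-2\beta)$.

*(c)* If $d_*\ge4m$, then $\beta\le m/d_*\le\frac14$, and (a) gives $\kappa_{\rm eff}\ge\kappa/2$. Otherwise $d+m<6m+2<6M$, and Proposition 2 applies. $\square$

**Proof of Proposition 3.** We have $\operatorname{tr}G/g_1\ge\operatorname{tr}A/a_1$, and the claimed bound increases with $r$. We may therefore take $r=\operatorname{tr}G/g_1$.

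Let $e$ be the last eigenvector and $u$ the stored direction, and set $P=I-uu^\top$ and $v=(u^\top e)^2$. The next direction is proportional to $zu+x$, where $z\sim\mathcal N(0,1)$ and $x\sim\mathcal N(0,PGP)$ are independent. Note that $e^\top PGPe\le g_D+g_1v$ and $(r-1)g_1\le\operatorname{tr}PGP\le rg_1$.

Let $\psi=1/(z^2+|x|^2)$, and let $v'$ be the next value of $v$. By the symmetry of $z$ and Lemma 2 with $a=z^2$,
$$
\mathbb E[v'-v\mid u]=\mathbb E\bigl[\bigl((e^\top x)^2-v|x|^2\bigr)\psi\mid u\bigr]\le\bigl(g_D-(r-4)g_1v\bigr)\,\mathbb E[\psi\mid u].
$$
By Jensen's inequality and Lemma 2,
$$
\frac1{z^2+rg_1}\le\mathbb E[\psi\mid u,z]\le\frac1{z^2+(r-3)g_1}.
$$
Thus $\mathbb E[\psi\mid u]$ varies with $u$ by a factor of at most $r/(r-3)$. In stationarity $\mathbb E[v'-v]=0$, so
$$
\mathbb Ev\le\frac{g_D}{g_1}\cdot\frac r{(r-3)(r-4)}\le\frac{g_D}{g_1(r-7)}.
$$
It follows that
$$
e^\top\bar Ke\le g_D+(1+g_1)\mathbb Ev\le b\,\frac{g_D}{g_1}\cdot\frac{r-5}{r-7}.
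$$
As in (a), $1/\kappa_{\rm eff}\le\varsigma\,e^\top\bar Ke/b$ and $\varsigma g_D/g_1=1/\kappa$, which proves the claim. $\square$

## C Proof of Theorem 2

Let $\varepsilon=340\exp(-M/(10D))$. We may assume $\varepsilon<1$, so that $M>58D$. Set $k=D-1$, $\ell=5k$ and $n=\lfloor m/2\rfloor\ge\ell$. For the stationary chain, define
$$
Y_a=1-\|P_a\cdots P_{a-n}\|^2 .
$$
By Eq. 2, $K_{a+1}\succeq Y_aI$. It therefore suffices to show $\mathbb E[1/Y_a]\le1/(1-\varepsilon)$, since Jensen's inequality then gives $\mathbb EY_a\ge1-\varepsilon$.

**Step 1: a linear recursion.** We condition on all directions up to $u_a$ and work in the $k$-dimensional space $u_a^\perp$. Let $L_j$ be the restriction of $P_{a+j}\cdots P_{a+1}$ to this space. Almost surely no two consecutive directions are orthogonal, so $L_j$ is a bijection onto $u_{a+j}^\perp$. Set $S_j=L_j^\top L_j$ and $X_j=S_j^{-1}-I$. Then $X_0=0$ and
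$$
1/Y_{a+n}=1+1/\lambda_{\min}(X_n).
$$

For $j<n$ and $t=a+j+1$, write $Q_t=L_jQ'$ with $Q'=P_a\cdots P_{t-m}$. The operator $C_j=I+Q'(G-I)Q'^\top$ on $u_a^\perp$ is fixed by the conditioning. Since $t-m\le a-n$, we have
$$
C_j\succeq yI,\qquad y\triangleq\max\{Y_a,\min(1,g_D)\}.
$$
By Eq. 2, we can write $x_t=zu_{t-1}+L_jw$, where $z\sim\mathcal N(0,1)$ and $w\sim\mathcal N(0,X_j+C_j)$ are independent given the past. Consequently,
$$
S_{j+1}=S_j-\frac{S_jww^\top S_j}{z^2+w^\top S_jw}.
$$
The Sherman–Morrison formula gives $X_{j+1}=X_j+ww^\top/z^2$.

Let $\mathsf T$ be an $n\times n$ upper triangular matrix with independent standard Gaussian entries on and above the diagonal. Let $\mathsf Z$ have independent columns $\zeta_j\sim\mathcal N(0,C_{j-1})$, independent of $\mathsf T$. The columns $v_j$ of $\mathsf Z\mathsf T^{-1}$ satisfy
$$
\mathsf T_{jj}v_j=\zeta_j-\sum_{i<j}\mathsf T_{ij}v_i .
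$$
Hence $\sum_{i\le j}v_iv_i^\top$ has the same transitions as $X_j$. We conclude that $X_n$ has the law of $\mathsf Z(\mathsf T^\top\mathsf T)^{-1}\mathsf Z^\top$.

**Step 2: small singular values of $\mathsf T$.** This step is a matrix version of a recursion of Viswanath & Trefethen (1998). Let $s$ be the $4k$-th smallest eigenvalue of $\mathsf T^\top\mathsf T$. Define an $\ell\times n$ matrix $B$ whose first $\ell$ columns form the identity, and whose later columns are $B_j=-\sum_{i<j}\mathsf T_{ij}B_i/\mathsf T_{jj}$. Then $B\mathsf T=[\mathsf T_\ell,0]$, where the leading $\ell\times\ell$ block $\mathsf T_\ell$ is independent of $B$.

Let $\Sigma_j=\sum_{i\le j}B_iB_i^\top$. For $j\ge\ell$, the next column has the conditional law of $\Sigma_j^{1/2}h/z$, where $(h,z)$ is standard Gaussian in $\mathbb R^{\ell+1}$. Therefore
$$
\mathbb E[\Sigma_{j+1}^{-1}\mid\Sigma_j]=\Sigma_j^{-1/2}\,\mathbb E\Bigl[I-\frac{hh^\top}{z^2+|h|^2}\Bigr]\Sigma_j^{-1/2}=\frac\ell{\ell+1}\Sigma_j^{-1}.
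$$
The rows of $\Sigma_n^{-1/2}B$ are orthonormal. By Ky Fan's principle, the $\ell$ smallest eigenvalues of $\mathsf T\mathsf T^\top$ sum to at most $\operatorname{tr}(\Sigma_n^{-1}\mathsf T_\ell\mathsf T_\ell^\top)$. Their sum is at least $(k+1)s$. Using $n/(\ell+1)\ge M/(10D)-0.1$, we obtain
$$
\mathbb Es\le\frac{\ell(\ell+1)}{2(k+1)}\Bigl(\frac\ell{\ell+1}\Bigr)^{n-\ell}\le12.5\,k\exp\Bigl(1.1-\frac M{10D}\Bigr)\le\frac{k\varepsilon}9 .
$$

**Step 3: a shifted Gaussian matrix.** Let $\mathsf N$ be a fixed $k\times4k$ matrix plus a standard Gaussian one, and let $\mathsf W=(\mathsf N\mathsf N^\top)^{-1}$. We show $\mathbb E\|\mathsf W\|\le9/k$ by using a random test vector, as in Sankar et al. (2006).

For a fixed unit vector $v$, rotate the rows so that $v$ becomes the first basis vector. Then $1/(v^\top\mathsf Wv)$ is the squared distance from the first row to the span of the others. It stochastically dominates $\chi^2_{3k+1}$, so
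$$
\mathbb E(v^\top\mathsf Wv)^k\le\prod_{j=1}^k(3k+1-2j)^{-1}\le k^{-k}.
$$
Now let $v$ be uniform on the sphere. We have $v^\top\mathsf Wv\ge\|\mathsf W\|v_1^2$, where $v_1$ is the coordinate along the top eigenvector. Moreover,
$$
\mathbb Ev_1^{2k}=\prod_{j=0}^{k-1}\frac{2j+1}{k+2j}\ge\frac{k!}{(3k)^k}\ge9^{-k}.
$$
Thus $\mathbb E\|\mathsf W\|^k\le(9/k)^k$, which gives the claim.

**Step 4: conclusion.** Let the columns of $O$ be orthonormal eigenvectors for the $4k$ smallest eigenvalues of $\mathsf T^\top\mathsf T$. Then
$$
\mathsf Z(\mathsf T^\top\mathsf T)^{-1}\mathsf Z^\top\succeq(\mathsf ZO)(\mathsf ZO)^\top/s .
$$
Since $C_j\succeq yI$, we can write $\mathsf Z=\sqrt y\,\mathsf Z_0+\mathsf Z_1$, with $\mathsf Z_0$ standard Gaussian and independent of $(\mathsf Z_1,\mathsf T)$. Given $(\mathsf Z_1,\mathsf T)$, Step 3 applies to $\mathsf ZO/\sqrt y$. Together with Step 2, this gives
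$$
\mathbb E[1/Y_{a+n}]\le1+\varepsilon\,\mathbb E[1/y].
$$
The right side is finite, and it is at most $1+\varepsilon\,\mathbb E[1/Y_a]$. Stationarity yields $\mathbb E[1/Y_a]\le1/(1-\varepsilon)$.

Under the conditions of the last claim, $\rho=1$ and $\varepsilon\le340\exp(-7)<1/3$, so $\kappa_{\rm eff}<3/2$. $\square$

## D Proof of Theorem 3

Let $e$ be the last basis vector, and set $k=D-1$, $\mu=1/\kappa$ and $\nu=1-\mu$. Then $G=I-\nu ee^\top$, and
$$
K_t=I-\nu qq^\top,\qquad R(\kappa)=e^\top\bar Ke/\mu .
$$
Define $\sigma_t=1-|q(t)|^2$ and $Z_t=\lambda_{\min}(K_t)=\mu+\nu\sigma_t$. We have $\max(\mu,\sigma_t)\le Z_t\le1$ and $0\le\mu+\sigma_t-Z_t\le Z_t^2$.

We will also use
$$
K_t/D\preceq\mathbb E_t[u_tu_t^\top]\preceq K_t/(D-3).\tag{7}
$$
The upper bound follows from Lemma 2. For the lower bound, write $x_t=K_t^{1/2}z$ with $z$ standard Gaussian, and use $|x_t|\le|z|$.

### D.1 A renewal equation

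In Sections D.1–D.3, the constants depend only on $D$ and $M$, and on $t$ where indicated. They do not depend on $\kappa$.

**Pathwise bounds.** Let $r_t=\max_{t-m\le\tau<t}|u_\tau^\top e|$. We claim that
$$
r_t^2\le m\sigma_t,\qquad|q_i-e|^2+1-|q_i|^2\le Cr_t^2\quad(0\le i\le m).\tag{8}
$$
The $m$ projections that take $e$ to $q$ make steps whose squared lengths sum to $\sigma_t$. Each intermediate vector is therefore within $\sqrt{m\sigma_t}$ of $e$. Every stored direction is orthogonal to one of these vectors, which proves the first bound. For the second, note that both $|P_\tau v-e|$ and $|u_\tau^\top v|$ are at most $|v-e|+r_t$. By induction, $|q_i-e|\le mr_t$, and each step on the way to $q_i$ has length at most $mr_t$. Hence $1-|q_i|^2\le m^3r_t^2$.

**One step.** Let $\hat q=q/|q|$, or any unit vector if $q=0$. Given the past, $(u_t^\top\hat q)^2=Z_tV/(1+Z_tV)$, where $V$ is a ratio of independent $\chi^2_1$ and $\chi^2_k$ variables. Since $k\ge3$, we have $\mathbb EV=1/(k-2)$ and $\mathbb EV^{5/4}<\infty$. Let $B_t=\mathbb E_t(u_t^\top\hat q)^2$. The inequality $0\le v-v/(1+v)\le v^{5/4}$ gives
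$$
0\le Z_t/(k-2)-B_t\le CZ_t^{5/4}.
$$
By Eq. 8 and $|u_t^\top e|\le|u_t^\top\hat q|+|q-e|$, we also have $Z_{t+1}\le\mu+Cr_{t+1}^2\le CZ_t(1+V)$. Hence
$$
\mathbb E_tZ_{t+1}^{5/4}\le CZ_t^{5/4}.\tag{9}
$$

Let $\delta_i$ be the distance from $q_i$ to the line spanned by $\hat q$. By rotational symmetry about this line,
$$
\mathbb E_t(u_t^\top q_i)^2=\frac{1-B_t}k\,\delta_i^2+B_t\bigl(|q_i|^2-\delta_i^2\bigr).
$$
We always have $\delta_i\le|q_i-q|$. If $Z_t\le\frac12$, then $|q|^2\ge\frac12$, and Eq. 8 gives
$$
2q^\top(q_i-q)=|q_i|^2-|q|^2-|q_i-q|^2=\mathcal O(Z_t).
$$
In that case $\delta_i^2=|q_i-q|^2-\mathcal O(Z_t^2)$ and $|q_i|^2-\delta_i^2=1-\mathcal O(Z_t)$. We conclude that
$$
0\le\frac{|q_i-q|^2}k+\frac{\mu+\sigma_t}{k-2}-\mathbb E_t(u_t^\top q_i)^2\le CZ_t^{5/4},\tag{10}
$$
where the upper bound is trivial if $Z_t>\frac12$.

**Closing the recursion.** Start the chain from any law, and let $f_i(t)=1-\mathbb E|q_i(t)|^2$ and $f=f_m$. For $t\ge m$, Lemma 1 gives $\mathbb E|q_i-q|^2=f(t)-f_i(t)$. Set $\vartheta=\frac1k+\frac1{k-2}$. Since $f_{i+1}(t+1)=f_i(t)+\mathbb E(u_t^\top q_i)^2$, Eq. 10 shows that $f_{i+1}(t+1)$ equals
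$$
p\,f_i(t)+\vartheta f(t)+\frac\mu{k-2}
$$
minus an error in $[0,C\,\mathbb EZ_t^{5/4}]$. We unroll this down to $f_0=0$ and use Eq. 9. For $t\ge2m$,
$$
f(t)=\sum_{j=1}^mp^{j-1}\Bigl(\vartheta f(t-j)+\frac\mu{k-2}\Bigr)-E_t,\qquad0\le E_t\le C_t\,\mathbb EZ_0^{5/4}.\tag{11}
$$
The coefficients of $f$ on the right sum to $\Lambda=\vartheta k(1-p^m)$, and
$$
1-\Lambda=\frac k{k-2}\,(2p^M-1).
$$

Finally, let $\varphi=1-e^\top q=(|q-e|^2+\sigma_t)/2$, which is $\mathcal O(Z_t)$. Then $e^\top K_te=\mu+2\varphi-2\mu\varphi-\nu\varphi^2$, and $\mathbb E\varphi=f(t)$ by Lemma 1. Thus, for $t\ge m$,
$$
0\le\mu+2f(t)-\mathbb E[e^\top K_te]\le C_t\,\mathbb EZ_0^{5/4}.\tag{12}
$$

### D.2 Part (a)

Here $\Lambda<1$. Let $h_*=(1-p^m)/(2p^M-1)$. In stationarity, Eq. 11 gives $f\le\mu h_*$. Eq. 12 then gives $R(\kappa)\le1+2h_*$ for every $\kappa$.

For the converse, let $h_t$ solve Eq. 11 with $\mu=1$, $E_t=0$, and $h_t=0$ for $t<2m$. Then $h_t\to h_*$. Fix $t\ge2m$, and start the chain from a state with $Z_0\le\mu^{9/10}$. The errors in Eqs. 11 and 12 are at most $C_t\mu^{9/8}$, so
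$$
\mathbb E[e^\top K_te]\ge\mu(1+2h_t)-C_t\mu^{9/8}.
$$
In stationarity $\mathbb EZ_0\le\mu(1+h_*)$. By Markov's inequality, such states therefore have probability tending to $1$ as $\mu\to0$. This gives $\liminf_{\kappa\to\infty}R(\kappa)\ge1+2h_t$, and we let $t\to\infty$. $\square$

### D.3 Part (b)

Here $\Lambda>1$. We use fractional moments, in the spirit of Kesten (1973). Start the chain from a fixed state. By Eqs. 7 and 8,
$$
\mathbb E_t\sigma_{t+1}\ge\frac{\mathbb E_t(u_t^\top e)^2}m\ge\frac{Z_t}{mD}\ge\frac{\sigma_t}{mD}.
$$
Hence $f(t)\ge cZ_0$ for $m\le t<2m$. Induction in Eq. 11 gives, for $t\ge m$,
$$
\mathbb EZ_t\ge f(t)\ge c\Lambda^{\lfloor t/m\rfloor-1}Z_0-C_tZ_0^{5/4}.
$$
We can therefore fix $n$ and $\delta>0$ such that $Y=Z_n/Z_0$ has $\mathbb EY\ge4$ whenever $Z_0\le\delta$. By Eq. 9, $\mathbb EY^{5/4}\le C_n$. For such states and a small enough $\alpha\in(0,1)$, Hölder's inequality gives
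$$
\mathbb EY^{1-\alpha}\ge(\mathbb EY)^{1+4\alpha}(\mathbb EY^{5/4})^{-4\alpha}\ge2 .
$$

In stationarity, this implies $\mathbb EZ_0^{1-\alpha}\ge2\,\mathbb E[Z_0^{1-\alpha};Z_0\le\delta]$. Since $Z_0\ge\mu$, we obtain $\mathbb E[Z_0^{1-\alpha};Z_0>\delta]\ge\mu^{1-\alpha}/2$. Therefore
$$
e^\top\bar Ke\ge\mathbb EZ_0\ge\delta^\alpha\mu^{1-\alpha}/2,
$$
which means $R(\kappa)\ge\delta^\alpha\kappa^\alpha/2$. $\square$

### D.4 Part (c)

Let the chain be stationary and let $D\ge10$. The constants now depend only on an upper bound for $M/D$. Since $|x_t|^2$ dominates a $\chi^2_{D-1}$ variable, Cauchy–Schwarz gives $\mathbb E_t(u_t^\top v)^4\le C/D^2$ for $|v|\le1$.

Let $\Gamma_{ij}(t)=q_i(t)^\top q_j(t)$. For $i,j<m$, Eq. 7 gives
$$
\begin{aligned}
\Gamma_{i+1,j+1}(t+1)&=\Gamma_{ij}(t)-(u_t^\top q_i)(u_t^\top q_j)\\
&=\Bigl(1-\frac1D\Bigr)\Gamma_{ij}(t)+\frac\nu D\,\Gamma_{mi}(t)\Gamma_{mj}(t)+\varepsilon_{ij}(t).
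\end{aligned}\tag{13}
$$
Here $\varepsilon_{ij}(t)$ is a martingale difference of $L^2$ norm $\mathcal O(1/D)$, plus a term bounded by $\mathcal O(D^{-2})$. A sum of at most $m$ such errors, at distinct times and with deterministic weights in $[0,1]$, thus has $L^2$ norm $\mathcal O(D^{-1/2})$.

Since $P_t^2=P_t$, we have $\Gamma_{i+1,0}(t+1)=\Gamma_{i+1,1}(t+1)$. The differences $\Delta_{ij}=\Gamma_{ij}-\Gamma_{i0}$ therefore satisfy
$$
\Delta_{i+1,j+1}(t+1)=\Bigl(1-\frac1D\Bigr)\Delta_{ij}(t)+\frac\nu D\,\Gamma_{mi}(t)\Delta_{mj}(t)+\varepsilon_{ij}(t)-\varepsilon_{i0}(t).
$$
We unroll $\Delta_{mj}$ down to $\Delta_{m-j,0}=0$. Using $|\Gamma_{mi}|\le1$ and stationarity, we get
$$
\|\Delta_{mj}\|_2\le\frac1D\sum_{l<j}\|\Delta_{ml}\|_2+\frac C{\sqrt D}.
$$
Gronwall's inequality gives $\|\Delta_{mj}\|_2\le C/\sqrt D$ for all $j\le m$.

Let $F_t=\Gamma_{m0}(t)=e^\top q(t)$ and $\beta_D=1-(1-1/D)^m$. Unrolling Eq. 13 with $j=0$, and substituting $\Gamma_{mi}(t)=F_t+\Delta_{mi}(t)$, gives
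$$
F_t=1-\beta_D+\frac\nu D\sum_{j=1}^m\Bigl(1-\frac1D\Bigr)^{j-1}F_{t-j}^2+\mathcal O_{L^2}(D^{-1/2}).
$$
Let $F\in(0,1)$ solve $F=1-\beta_D+\beta_D\nu F^2$. Then $1-F\le\beta_D$, and
$$
1-\nu\beta_D(1+F)=\frac{\mu\beta_D}{1-F}\ge\mu .
$$
Since $|F_t^2-F^2|\le(1+F)|F_t-F|$, stationarity yields
$$
\|F_t-F\|_2\le(1-\mu)\|F_t-F\|_2+C/\sqrt D .
$$
Hence $\|F_t-F\|_2\le C\kappa/\sqrt D$, and $e^\top\bar Ke=w+\mathcal O(\kappa/\sqrt D)$ with $w=1-\nu F^2$.

Because $F=1-\beta_Dw$, Eq. 6 holds with equality for $\beta=\beta_D$. Thus $1/w=\Phi_{\beta_D}(\kappa)$. By rotational symmetry, $\bar K$ is a multiple of the identity on $e^\perp$, and this multiple lies in $[1-1/k,1]$. Finally, $\rho=1$ and $\beta_D\to\beta=1-\exp(-x)$, so
$$
\kappa_{\rm eff}=1/\lambda_{\min}(\bar K)\to\Phi_\beta(\kappa).\qquad\square
$$
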